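\documentclass[a4paper,12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[Thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Testing equivalence of multinomial distributions with many classes -- optimal finite sample bounds for the constrained bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove finite sample bounds for the level and the power of the constrained bootstrap test for the equivalence of two multinomial distributions. They hold for every norm, differentiable or not, and for every number $k$ of classes. For norms with smoothness of order $r\in(1,2]$ and smaller sample size $n$, the test attains the efficient Gaussian power function up to an error of order $\min(k,n)^{1-r/2}n^{(1-r)/2}$, uniformly over non-degenerate distributions. In particular, no restriction on $k$ is needed if $r>3/2$. For $k\ge100\log n$ no test has a better rate over this class of norms. We also find the limiting rejection probability when the error does not vanish.
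\end{abstract}

\section{Introduction}\label{sec1}

Two multinomial distributions on $k$ classes, with probability vectors $p$ and $q$, are declared equivalent if the null hypothesis in
\begin{equation}\label{hyp}
H_0:\|p-q\|\ge\epsilon\quad\text{vs.}\quad H_1:\|p-q\|<\epsilon
\end{equation}
is rejected. Tests of this type for smooth distances are given by \cite{wellek} and \cite{ostr17,ostr18}; see \cite{ostr26} for a recent extension. \cite{bdk} adapted the constrained bootstrap of \cite{dmvb} to arbitrary norms. Their Theorem 2.1 states that this test is consistent, has asymptotic level at most $\alpha$, and is asymptotically exact at boundary points where the norm is differentiable. In that theorem $k$ and the strictly positive vectors $p,q$ are fixed, the ratio of the sample sizes converges, and the limit distribution is assumed to be continuous with a negative $\alpha$-quantile. No rate is given, so it is left open how many classes a given sample can support.

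Several other lines of work bear on this question. Rates for constrained parametric bootstraps have been derived from higher order expansions in smooth models of fixed dimension \citep{dms,ly}. For large $k$, the $L^1$-distance can be estimated from about $k/\log k$ observations \citep{vv,jhw}. Separation rates for related tolerant testing problems are known up to logarithms, for the $L^1$-distance \citep{cjkl} and for $L^r$-distances in Gaussian models \citep{kmwb}. For general smooth functionals of a Gaussian mean, the smoothness required for efficient estimation was determined by \cite{ink} and \cite{kz}. The exponent $3/2$, which is critical below, also appears in the estimation of power sums \citep{jvhw} and in a central limit theorem for functionals of empirical measures \citep{jt}. To our knowledge, no existing result bounds the error of the constrained bootstrap for a non-differentiable norm or for growing $k$.

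{\bf Contribution of this paper:} Theorem \ref{main} replaces each part of the theorem of \cite{bdk} by an inequality for finite samples, with constants that depend neither on $k$ nor on the norm. It contains their theorem and gives the rate $n^{-1/2}$ for the maximum and $L^1$-norm, also at points of non-differentiability. A simple truncation of the critical value removes their condition on the quantile.

For norms with smoothness of order $r\in(1,2]$ the bound is uniform (Theorem \ref{upper}), and it tends to zero exactly if
\begin{equation}\label{range}
r>3/2\qquad\text{or}\qquad k=o\big(n^{(r-1)/(2-r)}\big).
\end{equation}
This is sharp in two senses. First, over this class of norms no test whatsoever has a larger range, or a better rate if $k\ge100\log n$ (Theorem \ref{lower}). Second, we compute the limiting rejection probability for arbitrary $k$ (Theorem \ref{limit}) and deduce that for the $L^r$-norm itself \eqref{range} is necessary and sufficient for uniform exactness of the bootstrap test (Corollary \ref{cor}).

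\section{Comparing two multinomial distributions}\label{sec2}

We observe independent vectors $X\sim{\rm Multi}(n_1,p)$ and $Y\sim{\rm Multi}(n_2,q)$, where zero probabilities are allowed, and put
\[
n=\min(n_1,n_2),\qquad\theta=p-q,\qquad d=\|\theta\|.
\]
After rescaling the norm and $\epsilon$ we may assume that $\|v\|\le\|v\|_1$ for all $v\in\R^k$, and we do so throughout. We fix $\alpha\in(0,1/2)$ and $\epsilon>0$ such that $H_0$ is not empty, and write $z_\alpha=\Phi^{-1}(\alpha)$. In Algorithm \ref{alg}, $\varphi$ is the test of \cite{bdk}. Its truncated version $\bar\varphi$ never claims equivalence if the estimated distance is at least $\epsilon$.

\begin{algorithm}[H]
\small
\caption{Constrained bootstrap test and its truncated version}\label{alg}
\begin{enumerate}
\item Put $\hat p=X/n_1$, $\hat q=Y/n_2$, $\hat\theta=\hat p-\hat q$ and $\hat d=\|\hat\theta\|$.
\item If $\hat d\ge\epsilon$, put $(\tilde p,\tilde q)=(\hat p,\hat q)$. Otherwise let $(\tilde p,\tilde q)$ be any maximizer of the likelihood among the pairs at distance $\epsilon$. Put $\tilde\theta=\tilde p-\tilde q$ and $\tilde d=\|\tilde\theta\|=\max(\hat d,\epsilon)$.
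\item Compute $\hat\theta^*$ and $\hat d^*$ as in step 1 from independent vectors $X^*\sim{\rm Multi}(n_1,\tilde p)$ and $Y^*\sim{\rm Multi}(n_2,\tilde q)$. Let $\hat q^*_\alpha=\inf\{x:\P^*(\hat d^*\le x)\ge\alpha\}$, where $\P^*$ is the probability given the data.
\item Define $\varphi=1\{\hat d<\hat q^*_\alpha\}$ and $\bar\varphi=1\{\hat d<\min(\hat q^*_\alpha,\epsilon)\}$. The value $1$ means rejection of $H_0$.
\end{enumerate}
\end{algorithm}

Let $\mathcal U=\{u:u^\top v\le\|v\|\text{ for all }v\}$ be the dual unit ball and $\partial=\{u\in\mathcal U:u^\top\theta=d\}$ the subdifferential at $\theta$. Every norm has the directional Hadamard derivative $d'_\theta(h)=\max_{u\in\partial}u^\top h$, with remainder
\[
R(h)=\|\theta+h\|-d-d'_\theta(h)\ge0 .
\]
We measure $R$ on the scale of the sampling error. Choose any auxiliary norm $\|\cdot\|_\diamond\le\|\cdot\|_1$ and define
\begin{equation}\label{gamma}
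\Delta=\frac1{\sqrt n}+\sup_{p',q'}\E_{p',q'}\|\hat\theta-(p'-q')\|_\diamond,\qquad
\gamma=\frac1{\sqrt n}+\sup_{h\in\R^k}\frac{\sqrt n\,R(h)}{(1+\|h\|_\diamond/\Delta)^2}.
\end{equation}
With $\Var_p(v)=\sum_ip_i(v_i-v^\top p)^2$, the variance of $\sqrt n\,v^\top\hat\theta$ is
\[
\sigma^2(v)=\frac n{n_1}\Var_p(v)+\frac n{n_2}\Var_q(v).
\]
Our only assumption is the non-degeneracy condition
\begin{equation}\label{A}
d\ge\epsilon/2\qquad\text{and}\qquad\max_{i,j}|v_i-v_j|\le\Lambda\,\sigma(v)\quad\text{for all }v\in\operatorname{span}\partial .
\end{equation}
If the norm is differentiable at $\theta$, that is $\partial=\{u\}$, we write $\sigma=\sigma(u)$, and one can take $\Lambda=2/\sigma$.

Let $Z$ be a centered normal vector with the covariance matrix of $\sqrt n\,\hat\theta$. We denote the distribution function of $d'_\theta(Z)$ by $F$ and its $\alpha$-quantile by $t_\alpha$. In the differentiable case we put
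\[
\beta_n(p,q)=\Phi\big(z_\alpha+\sqrt n(\epsilon-d)/\sigma\big).
\]
For fixed $k$ this is the local asymptotic power envelope \citep[Chapter 15]{vdv}.

\begin{Thm}\label{main}
Let $k$, $n_1$, $n_2$ and the norm be arbitrary. There is a constant $C$, depending only on $\alpha$, $\epsilon$ and $\Lambda$, such that the following statements hold.

(a) Under \eqref{A}, $F$ is continuous and
\[
\E\bar\varphi\le F\big(t_\alpha+\sqrt n(\epsilon-d)\big)+C\gamma .
\]
In particular, $\E\bar\varphi\le\alpha+C\gamma$ under $H_0$. If $t_\alpha<0$, then $\P(\varphi\ne\bar\varphi)\le C\gamma/|t_\alpha|$.

(b) Let $c_\alpha=2/\sqrt\alpha$ and $x>0$. If $\E\hat d\le\epsilon-(c_\alpha+x)/\sqrt n$, then $\E\varphi\ge\E\bar\varphi\ge1-e^{-x^2/4}$.

(c) If \eqref{A} holds and the norm is differentiable at $\theta$, then
\[
|\E\varphi-\beta_n(p,q)|+|\E\bar\varphi-\beta_n(p,q)|\le C\gamma .
\]
\end{Thm}

\begin{ex}\label{ex1}
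Take $\|\cdot\|_\diamond=\|\cdot\|_2$, so that $\Delta\le3/\sqrt n$ for every $k$. Suppose that the vectors in $\partial$ are constant on the cells of a partition of the classes, and that every cell has probability at least $\mu$ under $p$ and $q$. Then the second part of \eqref{A} holds with $\Lambda^2=2/\mu$.

(i) Fix $k$, the norm and $p,q\in(0,1)^k$, and use the partition into single classes. Since $R(h)=o(\|h\|_2)$ as $h\to0$ and $R(h)\le2\|h\|$, for every $\eta>0$ there is a $C_\eta$ with $R(h)\le\eta\|h\|_2+C_\eta\|h\|_2^2$. Hence $\gamma\to0$. Also $\E\hat d\le d+\sqrt{2k/n}$. Under the assumptions of \cite{bdk}, $t_\alpha$ has a negative limit, so all three parts of their theorem follow. For $\bar\varphi$ they hold without any condition on $t_\alpha$ or $n_2/n_1$.

(ii) For the $L^1$-norm let $\delta$ be the smallest positive number among the $|\theta_i|$. Then $R(h)\le2\sum_i(|h_i|-\delta)_+$. For the maximum norm let $\delta$ be the smallest positive number among the $d\pm\theta_i$. Then $R(h)\le(2\|h\|_\infty-\delta)_+$. In both cases $R(h)\le\|h\|_2^2/\delta$, and therefore
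\[
\gamma\le(1+9/\delta)/\sqrt n,
\]
whether or not the norm is differentiable at $\theta$. For the maximum norm all classes with $|\theta_i|<d$ can be put into one cell, so they may be arbitrarily many and arbitrarily rare. The bound is informative only if $\sqrt n\,\delta$ is large, and we make no claim of uniformity near points of non-differentiability.
\end{ex}

\section{Finite sample properties for many classes}\label{sec3}

For $1\le r\le2$ let $\mathcal N_r(K)$ be the class of norms $\|\cdot\|\le\|\cdot\|_1$ on $\R^k$ such that
\begin{equation}\label{smooth}
\|x+h\|^r+\|x-h\|^r\le2\|x\|^r+K\|h\|^r\qquad\text{for all }x,h\in\R^k .
\end{equation}
For $r=1$ and $K=2$ this is no restriction. The $L^r$-norm belongs to $\mathcal N_r(2)$, and for $2\le s<\infty$ the $L^s$-norm belongs to $\mathcal N_2(2s-2)$; see \cite{bcl}. We put
\[
\kappa=\min(k,n),\qquad\Gamma=\kappa^{1-r/2}\,n^{(1-r)/2}.
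\]
Note that $\Gamma\ge n^{-1/2}$, and that $\Gamma\to0$ is equivalent to \eqref{range}. For $\sigma_0>0$ let
\[
\mathcal P(\sigma_0)=\{(p,q):d\ge\epsilon/2,\ \sigma(u)\ge\sigma_0\text{ for all }u\in\partial\}.
\]
For comparable sample sizes and small $\sigma_0$ the variance condition only excludes nearly disjoint distributions, because $d^2\sum_i\min(p_i,q_i)\le2\Var_p(u)+2\Var_q(u)$ for $u\in\partial$.

\begin{Thm}\label{upper}
Let the norm belong to $\mathcal N_r(K)$.

(a) If $1<r\le2$, the norm is differentiable away from $0$, and for $\phi\in\{\varphi,\bar\varphi\}$
\[
\sup_{(p,q)\in\mathcal P(\sigma_0)}|\E\phi-\beta_n(p,q)|\le C(\alpha,\epsilon,\sigma_0,K)\,\Gamma .
\]

(b) If $1\le r\le2$, then $\E\hat d\le\max(d,\epsilon/2)+C(\epsilon,K)\,\Gamma/\sqrt n$ for all $p,q$.
\end{Thm}

For instance, for the Euclidean norm the level on the boundary is $\alpha+O(n^{-1/2})$, however large $k$ is. The next result shows that no other test improves on these rates.

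\begin{Thm}\label{lower}
Let $1\le r\le2$, $\epsilon\le1/4$, $\kappa\ge100$ and $\mathcal P=\mathcal P(1/20)$. There is a norm in $\mathcal N_r(10)$, depending on $k$ and $n$, such that every (possibly randomized) test $\phi$ satisfies
\begin{equation}\label{low1}
\inf_{\mathcal P:\ d\le\epsilon-\epsilon\Gamma/(1500\sqrt n)}\E\phi\ \le\ \sup_{\mathcal P:\ d\ge\epsilon}\E\phi+3e^{-\kappa/100}.
\end{equation}
If $r>1$, then with a constant $c=c(\alpha,\epsilon)>0$
\begin{equation}\label{low2}
\sup_{(p,q)\in\mathcal P}|\E\phi-\beta_n(p,q)|\ge c\min(\Gamma,1)-2e^{-\kappa/100}.
\end{equation}
\end{Thm}

Thus, for $r>1$, $\epsilon\le1/4$, $k\ge100\log n$ and large $n$,
\[
\sup_{\|\cdot\|\in\mathcal N_r(10)}\ \inf_\phi\ \sup_{(p,q)\in\mathcal P}|\E\phi-\beta_n(p,q)|\asymp\min(\Gamma,1),
\]
and the constrained bootstrap attains this rate without knowledge of $r$. For $\Gamma\ge1$ the order of the separation in \eqref{low1} is sharp as well. Indeed, the test $1\{\hat d\le\epsilon-c_\alpha/\sqrt n\}$ has level $\alpha$ by \eqref{cheb} below, and it obeys the power bound of Theorem \ref{main}(b), to which Theorem \ref{upper}(b) applies. Theorem \ref{lower} concerns the worst norm in the class. For $r=1$ it shows that the logarithmic saving known for the $L^1$-norm does not extend to general norms.

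It remains to describe the bootstrap test outside the range \eqref{range}. Let $\hat\theta^\circ$ and $\hat d^\circ$ be computed from an unconstrained bootstrap sample, drawn from $(\hat p,\hat q)$. The scaled bias and the mean of its bootstrap estimate are
\[
b_1=\sqrt n\,(\E\hat d-d),\qquad b_2=\sqrt n\,(\E\hat d^\circ-\E\hat d).
\]
Both are non-negative by Jensen's inequality.

\begin{Thm}\label{limit}
Fix $r\in(1,2]$, $K$ and $\sigma_0$, and let $n\to\infty$. The number $k$, the norm in $\mathcal N_r(K)$ and the pair $(p,q)\in\mathcal P(\sigma_0)$ may vary arbitrarily. With $\zeta=b_2+\sigma z_\alpha$,
\[
\E\bar\varphi=\Phi\Big(\frac{\min(\zeta,0)-b_1+\sqrt n(\epsilon-d)}{\sigma}\Big)+o(1).
\]
The same formula holds for $\varphi$ if $\limsup\zeta<0$, whereas $\E\varphi\to1$ if $\liminf\zeta>0$.
\end{Thm}

So if $d=\epsilon$ and $\limsup\zeta<0$, the test is asymptotically exact if and only if $b_1-b_2\to0$.

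\begin{Cor}\label{cor}
Consider the $L^r$-norm with $\epsilon<2^{1/r}$, and let $n_1=n_2=n\to\infty$.

(a) Let $1<r\le2$ and let $\sigma_0$ be sufficiently small. Then $\E\varphi\to\alpha$ uniformly on $\{(p,q)\in\mathcal P(\sigma_0):d=\epsilon\}$ if and only if \eqref{range} holds.

(b) If $1\le r<3/2$ and $\Gamma\to\infty$, then $\sup_{d=\epsilon}\E\varphi\to1$. For the $L^1$-norm this happens whenever $k\to\infty$.
\end{Cor}

\section{Appendix: Proofs}\label{sec4}

We regard the data as $n_1+n_2$ independent class labels. For a generic pair $\pi=(p',q')$ we write $\theta_\pi=p'-q'$, and $\P_\pi$, $\E_\pi$, $\sigma_\pi$ have the obvious meaning. We put $\hat\pi=(\hat p,\hat q)$ and $\tilde\pi=(\tilde p,\tilde q)$, and view pairs as vectors in $\R^{2k}$. The symbol $|\cdot|$ denotes the Euclidean norm or the associated operator norm. Constants $C$ may change from line to line and depend only on the quantities fixed in the statement being proved.

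Changing one label in sample $j$ changes $\hat d$ by at most $2/n_j$. The Efron--Stein and McDiarmid inequalities and a maximal coupling of the labels give
\begin{equation}\label{conc}
\Var_\pi(\hat d)\le\frac4n,\qquad
\P\Big(\hat d>\E\hat d+\frac x{\sqrt n}\Big)\le e^{-x^2/4},\qquad
|\E_\pi\hat d-\E_{\pi'}\hat d|\le\|\pi-\pi'\|_1 .
\end{equation}
Every $u\in\mathcal U$ has $\|u\|_\infty\le1$, and hence $\sigma^2_\pi(u)\le2$. Choose $u\in\mathcal U$ with $u^\top\theta_\pi=\|\theta_\pi\|$. Since $\hat d\ge u^\top\hat\theta$, Chebyshev's inequality yields
\begin{equation}\label{cheb}
\P_\pi\big(\hat d\le\|\theta_\pi\|-c_\alpha/\sqrt n\big)\le\alpha/2 .
\end{equation}
In the same way $F(-c_\alpha)\le\alpha/2$, so $t_\alpha>-c_\alpha$. Applying \eqref{cheb} with $\pi=\tilde\pi$ shows that
\begin{equation}\label{B}
\varphi=\bar\varphi=1\quad\text{outside the event}\quad\mathcal B=\{\hat d>\epsilon-c_\alpha/\sqrt n\}.
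\end{equation}

\subsection{Proof of Theorem \ref{main}}

Part (b) follows from \eqref{conc} and \eqref{B}. For the other parts we first bound the effect of the constraint. The bound is in the $L^1$-norm and does not involve $k$, although $\hat\pi$ itself need not be consistent in this norm.

\begin{Lem}\label{shift}
If $\hat d<\epsilon$, $u\in\mathcal U$ and $\sigma_{\hat\pi}(u)>0$, then
$\|\tilde\pi-\hat\pi\|_1\le16\,(\epsilon-u^\top\hat\theta)/\sigma^2_{\hat\pi}(u)$.
\end{Lem}

\begin{proof}
Put $t_0=(\epsilon-u^\top\hat\theta)/\sigma^2_{\hat\pi}(u)>0$. As the left side is at most $4$, we may assume $t_0\le1/4$. For $0\le t\le t_0$ define probability vectors by
\[
p^t_i=\hat p_i\Big(1+\frac{tn}{n_1}(u_i-u^\top\hat p)\Big),\qquad
q^t_i=\hat q_i\Big(1-\frac{tn}{n_2}(u_i-u^\top\hat q)\Big).
\]
Then $\|p^t-q^t\|\ge u^\top(p^t-q^t)=u^\top\hat\theta+t\sigma^2_{\hat\pi}(u)$. By continuity, $\|p^t-q^t\|=\epsilon$ for some $t\le t_0$. The likelihood at $\tilde\pi$ is at least that at $(p^t,q^t)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain for the Kullback--Leibler divergences
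\[
n_1{\rm KL}(\hat p,\tilde p)+n_2{\rm KL}(\hat q,\tilde q)\le n_1{\rm KL}(\hat p,p^t)+n_2{\rm KL}(\hat q,q^t)\le nt^2\sigma^2_{\hat\pi}(u)\le2nt_0^2 .
\]
Pinsker's inequality gives $\|\tilde p-\hat p\|_1^2+\|\tilde q-\hat q\|_1^2\le4t_0^2$, which implies the claim.
\end{proof}

Next we introduce coordinates. By \eqref{A}, $\sigma(\cdot)$ is a Euclidean norm on $\operatorname{span}\partial$ modulo constant vectors. This space has dimension $D\ge1$, because $u^\top\theta=d>0$ for $u\in\partial$. Let $V$ be the $D\times k$ matrix whose rows form an orthonormal basis, with representatives chosen such that $Ve_1=0$. Condition \eqref{A} says that $|V(e_i-e_j)|\le\Lambda$ for all standard basis vectors $e_i,e_j$. Hence $|V(p'-q')|\le\Lambda$ for any probability vectors $p',q'$.

Let $\Sigma(\pi)$ be the covariance matrix of $S_\pi=\sqrt n\,V(\hat\theta-\theta_\pi)$ under $\P_\pi$. Then $\Sigma(p,q)=I$, and taking the trace gives $D\le2\Lambda^2$. The entries of $\Sigma(\pi)$ are quadratic polynomials in means of bounded variables, so
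\begin{equation}\label{Sigma}
|\Sigma(\pi)-\Sigma(\pi')|\le C\|\pi-\pi'\|_1,\qquad\E|\Sigma(\hat\pi)-I|\le C/\sqrt n .
\end{equation}
Let $\mathcal A\subset\R^D$ be the set of coordinate vectors of the elements of $\partial$, and put $g(x)=\max_{a\in\mathcal A}a^\top x$. Then $d'_\theta(h)=g(Vh)$ whenever $\sum_ih_i=0$. So $F$ is the distribution function of $g(G)$, where $G\sim N(0,I)$.

The vector $w=V\theta/d$ satisfies $|w|\le2\Lambda/\epsilon$ and $a^\top w=1$ for all $a\in\mathcal A$. Therefore
\begin{equation}\label{w}
g(x+tw)=g(x)+t\quad(t\in\R),\qquad\epsilon/(2\Lambda)\le|a|\le\sqrt2\quad(a\in\mathcal A).
\end{equation}
Splitting off the component of $G$ along $w$ shows that $F$ is continuous and strictly increasing. As $g$ is $\sqrt2$-Lipschitz, the Gaussian isoperimetric inequality gives
\begin{equation}\label{iso}
F(t_\alpha+s)\ge\Phi(z_\alpha+s/\sqrt2)\qquad(s\ge0).
\end{equation}

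We use Theorem 2.1 of \cite{sz}, which extends an inequality of \cite{cs} to vectors. Let $W=\sum_l\xi_l$ have covariance matrix $I$, where $\xi_l\in\R^D$ is a centered function of the $l$th of finitely many independent observations. Let $U$ and $Q$ be statistics with $|U|\le Q$, and let $Q_l$ be a function of the observations other than the $l$th. Then, with an absolute constant $C$, for all convex sets $A$,
\begin{equation}\label{SZ}
|\P(W+U\in A)-\P(G\in A)|\le C\Big(\sqrt D\sum_l\E|\xi_l|^3+\E\big[|W|Q\big]+\sum_l\E\big[|\xi_l||Q-Q_l|\big]\Big).
\end{equation}

\begin{Lem}\label{BE}
Let $M\ge0$ be a statistic with $\E_\pi M\le C_0$ which changes by at most $C_0\sqrt n/n_j$ if one label in sample $j$ is changed. Then for all $y,t\in\R$
\[
\big|\P_\pi\big(g(S_\pi)+yM^2\le t\big)-F(t)\big|\le C\big(|y|+n^{-1/2}+|\Sigma(\pi)-I|\big),
\]
where $C$ depends only on $C_0$, $\epsilon$ and $\Lambda$.
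\end{Lem}

\begin{proof}
Write $\Sigma=\Sigma(\pi)$. We may assume $|\Sigma-I|\le1/2$. By \eqref{w}, the event equals $\{W+U\in A\}$ with
\[
W=\Sigma^{-1/2}S_\pi,\qquad U=yM^2\Sigma^{-1/2}w,\qquad A=\{x:g(\Sigma^{1/2}x)\le t\}.
\]
Take $Q=|U|$, and let $Q_l$ be its value after the $l$th label has been set to $1$. For a label in sample $j$ we have $|\xi_l|\le C\sqrt n/n_j$ and $|Q-Q_l|\le C|y|(1+M)\sqrt n/n_j$. Moreover, $\E_\pi M^4\le C$ by McDiarmid's inequality. Since $\sum_jn_j(\sqrt n/n_j)^2\le2$, the right side of \eqref{SZ} is at most $C(n^{-1/2}+|y|)$. Finally, $N(0,\Sigma)$ and $N(0,I)$ have total variation distance at most $C|\Sigma-I|$.
\end{proof}

\begin{proof}[Proof of part (a)]
Put $S=\sqrt n\,V(\hat\theta-\theta)$ and
\[
M=1+|S|+\sqrt n\,|\Sigma(\hat\pi)-I|+\|\hat\theta-\theta\|_\diamond/\Delta .
\]
By \eqref{gamma} and \eqref{Sigma}, $M$ satisfies the conditions of Lemma \ref{BE} for $\pi=(p,q)$, and
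\begin{equation}\label{exp}
g(S)\le\sqrt n(\hat d-d)\le g(S)+\gamma M^2 .
\end{equation}
Let $\mathcal G=\{\gamma M^2\le c_0\}$, where $c_0\le1/2$ is chosen below. The constants up to \eqref{cdf} do not depend on $c_0$.

Fix $u\in\partial$ with coordinate vector $a$. On $\mathcal G$ we have $|\Sigma(\hat\pi)-I|\le1/2$, so $\sigma^2_{\hat\pi}(u)\ge|a|^2/2\ge1/C$ by \eqref{w}. On $\mathcal G\cap\mathcal B$, \eqref{exp} gives
\[
\sqrt n(\epsilon-u^\top\hat\theta)\le c_\alpha+g(S)+\gamma M^2-a^\top S\le CM .
\]
By Lemma \ref{shift} (or since $\tilde\pi=\hat\pi$ if $\hat d\ge\epsilon$), on $\mathcal G\cap\mathcal B$
\begin{equation}\label{close}
\|\tilde\pi-\hat\pi\|_1\le\frac{CM}{\sqrt n},\qquad|\Sigma(\tilde\pi)-I|\le\frac{CM}{\sqrt n},\qquad\|\tilde\theta-\theta\|_\diamond\le CM\Delta .
\end{equation}

Put $S^*=\sqrt n\,V(\hat\theta^*-\tilde\theta)$ and $M^*=1+\|\hat\theta^*-\tilde\theta\|_\diamond/\Delta$. We have
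\begin{equation}\label{dec}
\hat d^*-\tilde d=d'_\theta(\hat\theta^*-\theta)-d'_\theta(\tilde\theta-\theta)+R(\hat\theta^*-\theta)-R(\tilde\theta-\theta).
\end{equation}
As in \cite{bdk}, we bound the first difference by subadditivity. By \eqref{gamma} and \eqref{close}, both remainders lie between $0$ and $C\gamma(MM^*)^2/\sqrt n$. Hence, on $\mathcal G\cap\mathcal B$,
\[
\sqrt n(\hat d^*-\tilde d)\le g(S^*)+C\gamma M^2(M^*)^2 .
\]
Given the data, $M^*$ satisfies the conditions of Lemma \ref{BE} with $\pi=\tilde\pi$ and $C_0=2$. Together with \eqref{close} this yields
\begin{equation}\label{cdf}
\P^*\big(\sqrt n(\hat d^*-\tilde d)\le t\big)\ge F(t)-C_1\gamma M^2\qquad\text{for all }t .
\end{equation}
Choose $c_0$ such that $C_1c_0\le\alpha/2$. Then $\P(\mathcal G^c)\le C\gamma$ by Markov's inequality, and \eqref{iso} and \eqref{cdf} imply
\begin{equation}\label{quant}
\sqrt n(\hat q^*_\alpha-\tilde d)\le t_\alpha+C\gamma M^2\qquad\text{on }\mathcal G\cap\mathcal B .
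\end{equation}

On $\mathcal G$, the event $\bar\varphi=1$ implies $\sqrt n(\hat d-\epsilon)\le t_\alpha+C\gamma M^2$. On $\mathcal B$ this follows from \eqref{quant} and $\tilde d=\epsilon$, and outside $\mathcal B$ from $t_\alpha>-c_\alpha$. By \eqref{exp},
\[
\E\bar\varphi\le\P\big(g(S)-C\gamma M^2\le t_\alpha+\sqrt n(\epsilon-d)\big)+\P(\mathcal G^c),
\]
and Lemma \ref{BE} gives the first bound in (a).

If $\varphi\ne\bar\varphi$, then $\epsilon\le\hat d=\tilde d<\hat q^*_\alpha$. For $t_\alpha<0$, \eqref{quant} then forces $\mathcal G^c$ or $C\gamma M^2>|t_\alpha|$. Markov's inequality and $|t_\alpha|<c_\alpha$ give the second bound.
\end{proof}

\begin{proof}[Proof of part (c)]
Now $F(t)=\Phi(t/\sigma)$, and $t_\alpha=\sigma z_\alpha\le-1/C$ by \eqref{w}. In view of (a), it remains to bound $\E\bar\varphi$ from below.

As $d'_\theta$ is linear, \eqref{dec} also gives $\sqrt n(\hat d^*-\tilde d)\ge g(S^*)-C\gamma M^2(M^*)^2$ on $\mathcal G\cap\mathcal B$. So the probability in \eqref{cdf} is at most $F(t)+C_1\gamma M^2$, where we enlarge $C_1$ before choosing $c_0$ if necessary. It follows that $\sqrt n(\hat q^*_\alpha-\tilde d)\ge t_\alpha-C\gamma M^2$ on $\mathcal G\cap\mathcal B$.

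If $\bar\varphi=0$, then $\mathcal B$ occurs and either $\hat d\ge\epsilon$ or $\hat q^*_\alpha\le\hat d<\epsilon=\tilde d$. On $\mathcal G$ both cases give $\sqrt n(\hat d-\epsilon)\ge t_\alpha-C\gamma M^2$. By \eqref{exp} and Lemma \ref{BE},
\[
1-\E\bar\varphi\le\P\big(g(S)+C\gamma M^2>t_\alpha+\sqrt n(\epsilon-d)\big)+\P(\mathcal G^c)\le1-\beta_n(p,q)+C\gamma .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Let $v$ be a subgradient of $\|\cdot\|^r$ at $\theta$. From $\|\theta-h\|^r\ge d^r-v^\top h$ and \eqref{smooth} we get
\begin{equation}\label{taylor}
\|\theta+h\|^r\le d^r+v^\top h+K\|h\|^r .
\end{equation}
For $d>0$ and $u\in\partial$ we can take $v=rd^{r-1}u$. The left side of \eqref{taylor} is at least $d^r+rd^{r-1}(\|\theta+h\|-d)$, and therefore
\begin{equation}\label{rem}
0\le\|\theta+h\|-d-u^\top h\le Kd^{1-r}\|h\|^r .
\end{equation}
For $r>1$ this proves differentiability.

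Attach independent random signs to the labels of the first sample, and let $\eta_i$ be the sum of the signs in class $i$. By symmetrization, $\E\|\hat p-p\|^r\le(2/n_1)^r\,\E\|\sum_i\eta_ie_i\|^r$. Given the labels, the $\eta_i$ are independent and symmetric with variances $X_i$. Applying \eqref{smooth} to one summand after another gives
\[
\E\Big\|\sum_i\eta_ie_i\Big\|^r\le\frac K2\sum_i\E|\eta_i|^r\le\frac K2\,\E\sum_iX_i^{r/2}\le\frac K2\min(k,n_1)^{1-r/2}n_1^{r/2}.
\]
The last step is H\"older's inequality, since at most $\min(k,n_1)$ counts are positive. The same argument applies to the second sample and to any pair $\pi$. As $\min(k,m)^{1-r/2}m^{-r/2}$ is non-increasing in $m$,
\begin{equation}\label{mom}
\sup_\pi\E_\pi\|\hat\theta-\theta_\pi\|^r\le C\,\Gamma/\sqrt n .
\end{equation}
With $\|\cdot\|_\diamond=\|\cdot\|$ this gives $\Delta^r\le C\Gamma/\sqrt n$, and \eqref{rem} yields $\gamma\le C\Gamma$ on $\mathcal P(\sigma_0)$. Part (a) now follows from Theorem \ref{main}(c) with $\Lambda=2/\sigma_0$. For (b), \eqref{taylor} and \eqref{mom} give $(\E\hat d)^r\le\max(d,\epsilon/2)^r+C\Gamma/\sqrt n$, and we use the concavity of $x^{1/r}$. \qed

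\subsection{Proof of Theorem \ref{lower}}

We select exponentially many vertices of a small cube at random and shrink the $L^r$-norm at these vertices. The data cannot reveal whether the true vertex is a selected one. Large packings are used for non-convex functionals by \cite{ink} and \cite{kz}. The selection step is a form of the soft covering argument of \cite{wyner}, and the norm is built by infimal convolution as in \cite{asplund}.

{\it The parameters.} By symmetry assume $n_1=n$. Let $r'\in[2,\infty]$ be the conjugate exponent of $r$ and $c_r=\|(1,2)\|_{r'}\in[2,\sqrt5]$. Put $m=\lfloor\kappa/2\rfloor-1\ge0.4\kappa$ and
\[
\eta=20^{-r}m^{1-r/2}n^{-r/2},\qquad\lambda=\epsilon(c_r-\eta),\qquad\tau=\frac{\lambda}{20\sqrt{mn}},\qquad a=\lambda\big(\tfrac12-\eta\big)^{1/r}.
\]
Then $\eta\le1/20$, $\lambda^2\le5/16$, $m\tau^r=\eta\lambda^r$ and $a\le2/5$. In particular $b=(1/2-a)/2\ge1/20$. For $s\in\{-1,1\}^m$ define the following vectors of length $2m+2$, completed by zeros:
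\[
q=\Big(b,a+b,\frac1{4m},\dots,\frac1{4m}\Big),\qquad
\theta_s=(a,-a,\tau s_1,-\tau s_1,\dots,\tau s_m,-\tau s_m),\qquad p_s=q+\theta_s .
\]
The vectors $q$ and $p_s$ are probability vectors, and $\|\theta_s\|_r=\lambda$. Let $P_s$ be the law of the data under $(p_s,q)$, let $\bar P$ be the average of all $P_s$, and let $P_0$ correspond to $s=0$.

{\it The selection.} We have
\[
\sum_x\frac{P_s(x)^2}{P_0(x)}=(1+8m^2\tau^2)^n\le e^{m/160}.
\]
Draw $s^1,\dots,s^J$ independently and uniformly, where $J=\lceil e^{m/16}\rceil$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{cover}
\E\sum_x\Big|\frac1J\sum_jP_{s^j}(x)-\bar P(x)\Big|\le J^{-1/2}\sum_x\big(\E P_{s^1}(x)^2\big)^{1/2}\le J^{-1/2}e^{m/320}\le e^{-m/40}.
\end{equation}
Fix a selection for which the sum on the left is at most $e^{-m/40}$. Call $s$ {\it remote} if $s^\top s^j\le m/2$ for all $j$. By Hoeffding's inequality, the proportion of vertices that are not remote is at most $Je^{-m/8}\le2e^{-m/16}<1$. Consequently every test satisfies
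\begin{equation}\label{minmax}
\min_j\E_{s^j}\phi\le\int\phi\,d\bar P+e^{-m/40}\le\max_{s\text{ remote}}\E_s\phi+3e^{-\kappa/100}.
\end{equation}

{\it The norm.} Let $N$ be the Minkowski functional, with values in $[0,\infty]$, of the convex hull of the vectors $\pm\theta_{s^j}/\lambda$. Then $N\ge\|\cdot\|_r$. Define
\[
\|x\|=\inf_y\big(\|x-2y\|_r^r+N(y)^r\big)^{1/r}.
\]
This is a seminorm with $\|x\|\le\|x\|_r\le\|x\|_1$. H\"older's inequality applied to $\|x\|_r\le\|x-2y\|_r+2N(y)$ gives $\|x\|_r\le c_r\|x\|$, so it is a norm. Using the same $y$ for $x$ and $x\pm h$, and \eqref{smooth} for the $L^r$-norm, we find
\[
\|x+h\|^r+\|x-h\|^r\le2\|x\|^r+2\|h\|_r^r\le2\|x\|^r+10\|h\|^r .
\]
Hence the norm belongs to $\mathcal N_r(10)$.

{\it The selected vertices lie in the alternative.} Choose $A,B\ge0$ with $A+2B=\lambda=c_r\|(A,B)\|_r$, which is the case of equality in H\"older's inequality. Taking $y=B\theta_{s^j}/\lambda$ shows that
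\[
\|\theta_{s^j}\|=\frac\lambda{c_r}=\epsilon-\frac{\epsilon\eta}{c_r}\le\epsilon-\frac{\epsilon\,\Gamma}{1500\sqrt n}.
\]

{\it The remote vertices lie in the null hypothesis.} For remote $s$ let $v$ have the entries $\sgn(\theta_{s,i})|\theta_{s,i}/\lambda|^{r-1}$. Then $\|v\|_{r'}=1$, $v^\top\theta_s=\lambda$ and
\[
v^\top\theta_{s^j}/\lambda=1-2\eta+2\eta\,s^\top s^j/m\in[0,1-\eta].
\]
Thus $\lambda\le\|\theta_s-2y\|_r+2(1-\eta)N(y)$ for every $y$, and so $\lambda\le\|(1,2-2\eta)\|_{r'}\|\theta_s\|$. The function $x\mapsto\|(1,x)\|_{r'}$ has slope at least $1/2$ for $x>1$. Hence $\|(1,2-2\eta)\|_{r'}\le c_r-\eta$, and $\|\theta_s\|\ge\epsilon$.

{\it All vertices lie in $\mathcal P$.} We have $\|\theta_s\|\ge\lambda/c_r\ge\epsilon/2$. A subgradient $u$ at $\theta_s$ has $\|u\|_\infty\le1$, so
\[
a(u_1-u_2)\ge\|\theta_s\|-2m\tau\ge\lambda/\sqrt5-\lambda/10 .
\]
This gives $u_1-u_2\ge1/3$ and $\sigma^2(u)\ge\Var_{p_s}(u)\ge b/18>1/400$.

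Now \eqref{low1} follows from \eqref{minmax}. Since $\sigma\le\sqrt2$, we have $\beta_n\ge\Phi(z_\alpha+\epsilon\Gamma/(1500\sqrt2))$ on the set on the left of \eqref{low1}, while $\beta_n\le\alpha$ on the set on the right. This proves \eqref{low2}. \qed

\subsection{Proof of Theorem \ref{limit}}

Let $u$ be the gradient at $\theta$. The function $R$ is convex, and $0\le R(h)\le C\|h\|^r$ by \eqref{rem}. A subgradient $v$ of $R$ at $h$ satisfies $v^\top x\le R(h+x)\le C\|h\|^r$ whenever $\|x\|=\|h\|$. Hence $|v^\top x|\le C\|h\|^{r-1}\|x\|$ for all $x$. If $\hat u$ is a subgradient of the norm at $\hat\theta$, we conclude that
\begin{equation}\label{lip}
|R(h)-R(h')|\le C(\|h\|+\|h'\|)^{r-1}\|h-h'\|,\qquad\|\hat u-u\|_\infty\le C\|\hat\theta-\theta\|^{r-1}.
\end{equation}
Let $\nu=n^{1/r-1}\to0$. By \eqref{mom} and the Efron--Stein inequality, $\E_\pi\|\hat\theta-\theta_\pi\|^2\le C\nu^2$ for all $\pi$ and $k$. Define
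\[
H(\pi)=\E_\pi R(\hat\theta-\theta),\qquad\omega(\pi)=(\nu+\|\theta_\pi-\theta\|)^{r-1}.
\]
By \eqref{lip}, changing one label in sample $j$ changes $R(\hat\theta-\theta)$ by at most $C(\|\hat\theta-\theta\|+1/n)^{r-1}/n_j$. The $L^2(\P_\pi)$-norm of this bound is at most $C\omega(\pi)/n_j$. Therefore
\begin{equation}\label{H}
\Var_\pi R(\hat\theta-\theta)\le\frac{C\omega(\pi)^2}n,\qquad|H(\pi)-H(\pi')|\le C\big(\omega(\pi)+\omega(\pi')\big)\|\pi-\pi'\|_1 .
\end{equation}
The first inequality is the Efron--Stein inequality. For the second, differentiate $H$ along the segment $\pi_t$ from $\pi$ to $\pi'$. Each label in sample $j$ contributes $\sum_i\delta_i(H_i-H(\pi_t))$. Here $\delta$ is the $j$th half of $\pi'-\pi$, whose entries sum to zero, and $H_i$ is the expectation with this label set to $i$. It remains to use $|H_i-H(\pi_t)|\le C\omega(\pi_t)/n_j$ and $\omega(\pi_t)\le\omega(\pi)+\omega(\pi')$.

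By \eqref{H} and one more application of the Efron--Stein inequality, $R(\hat\theta-\theta)$ and $H(\hat\pi)$ both have variance $O(\nu^{2r-2}/n)$. Their means are $b_1/\sqrt n$ and $(b_1+b_2)/\sqrt n$. Hence
\begin{equation}\label{bias}
\sqrt n\,R(\hat\theta-\theta)=b_1+o_\P(1),\qquad\sqrt n\,H(\hat\pi)=b_1+b_2+o_\P(1).
\end{equation}
In particular, $(\sqrt n(\hat d-d)-b_1)/\sigma$ is asymptotically standard normal by Lyapunov's theorem.

By \eqref{lip}, $\sigma_{\hat\pi}(\hat u)=\sigma+o_\P(1)$. As $\hat u^\top\hat\theta=\hat d$, Lemma \ref{shift} applied to $\hat u$ gives $\|\tilde\pi-\hat\pi\|_1=O_\P(n^{-1/2})$ on $\mathcal B$. On this event $\omega(\tilde\pi)=o_\P(1)$ and $\sigma_{\tilde\pi}(u)=\sigma+o_\P(1)$. Moreover, \eqref{lip} and \eqref{H} show that \eqref{bias} remains true on $\mathcal B$ with $\tilde\theta,\tilde\pi$ in place of $\hat\theta,\hat\pi$. Inserting this and the first bound in \eqref{H} into \eqref{dec} yields
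\[
\sqrt n(\hat d^*-\tilde d)=\sqrt n\,u^\top(\hat\theta^*-\tilde\theta)+b_2+o_\P(1)\qquad\text{on }\mathcal B .
\]
By the Berry--Esseen theorem, applied conditionally, $\sqrt n(\hat q^*_\alpha-\tilde d)=\zeta+\rho_n$ on $\mathcal B$ with $\rho_n=o_\P(1)$. Put $\rho_n=0$ outside $\mathcal B$. Since $\zeta\ge\sigma z_\alpha>-c_\alpha$, \eqref{B} shows that in all cases
\[
\bar\varphi=1\big\{\sqrt n(\hat d-\epsilon)<\min(\zeta+\rho_n,0)\big\}.
\]
This proves the formula for $\E\bar\varphi$. Finally, $\varphi=\bar\varphi$ if $\zeta+\rho_n\le0$, and $\varphi=1$ otherwise. \qed

\subsection{Proof of Corollary \ref{cor}}

Sufficiency in (a) follows from Theorem \ref{upper}. For the remaining claims let $m\le k-2$, $a=2^{-1/r}\epsilon$ and $\mu=(1-a)/m$. Consider
\[
p=(a,0,\mu,\dots,\mu,0,\dots,0),\qquad q=(0,a,\mu,\dots,\mu,0,\dots,0),
\]
with $m$ entries equal to $\mu$. Then $d=\epsilon$, and for $r>1$ the number $\sigma$ is positive and depends only on $r$ and $\epsilon$. We take $\sigma_0\le\sigma$.

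Let $r<2$, $m\to\infty$ and $m/n\to0$. For $3\le i\le m+2$, the variables $\hat\theta_i$ and $\hat\theta_i^\circ$, divided by $\sqrt{2\mu/n}$, converge in law to $N(0,1)$ and $N(0,2)$. Their second moments are bounded, so the $r$th absolute moments converge. Each of the first two classes contributes $a^r+O(1/n)$ to $\E\hat d^r$ and to $\E(\hat d^\circ)^r$. With $A=m(2\mu/n)^{r/2}\E|N(0,1)|^r$, which satisfies $A\to0$ and $nA\to\infty$, we get
\[
\E\hat d^r=\epsilon^r+(1+o(1))A,\qquad\E(\hat d^\circ)^r=\epsilon^r+(2^{r/2}+o(1))A .
\]
By \eqref{conc} and the Efron--Stein inequality, $\hat d$ and $\hat d^\circ$ have variance $O(1/n)$. Their means are at least $\epsilon$. Since $0\le x^r-y^r-ry^{r-1}(x-y)\le y^{r-2}(x-y)^2$ for $x\ge0$ and $y>0$, the expectation and the power can be interchanged with an error $O(1/n)$. Thus
\begin{equation}\label{b12}
b_1=(1+o(1))\frac{\sqrt n\,A}{r\epsilon^{r-1}}\asymp m^{1-r/2}n^{(1-r)/2},\qquad b_2=\big(2^{r/2}-1+o(1)\big)b_1 .
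\end{equation}

(a) If \eqref{range} fails, then $r\le3/2$. Along a subsequence we can take $m=\lfloor cn^{(r-1)/(2-r)}\rfloor$ for any sufficiently small $c>0$. Then $m\to\infty$ and $m/n\le c$, so the $o(1)$ terms in \eqref{b12} are eventually as small as we wish if $c$ is small. For such a $c$ and large $n$, the number $b_1\asymp c^{1-r/2}$ is bounded away from zero and $b_2\le0.9\,b_1\le\sigma|z_\alpha|/2$. Theorem \ref{limit} gives $\limsup\E\varphi<\alpha$ along the subsequence.

(b) Take $m=\lfloor\kappa/\Gamma\rfloor$. Since $\Gamma\le\sqrt\kappa$, we have $m\to\infty$ and $m/n\to0$, and \eqref{b12} gives $b_1\asymp b_2\asymp\Gamma^{r/2}\to\infty$. As $\sqrt n(\hat d-\epsilon)=b_1+O_\P(1)$, the event $\hat d>\epsilon$ has probability tending to one. On this event $\hat q^*_\alpha$ is the conditional $\alpha$-quantile of $\hat d^\circ$, which equals $\E\hat d^\circ+O_\P(n^{-1/2})$ by the variance bound. Hence $\sqrt n(\hat q^*_\alpha-\hat d)=b_2+O_\P(1)$, and $\E\varphi\to1$. \qed

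\end{document}
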